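# Agnostic Metalearning from Short Tasks: A Tight Threshold of (log M)/ε Examples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free agnostic metalearning. A learner sees $n$ examples from each of many tasks and must then adapt to a new task, competing up to error $\varepsilon$ with the best of $N$ shared representations, each of which offers $M$ task-specific classifiers. We determine how large $n$ must be for the cost of adaptation to be independent of $N$. Existing guarantees require $n$ of order $(\log M)/\varepsilon^2$, which is enough to solve each task once the representation is known. We prove that for improper metalearners the threshold is $\Theta((\log M)/\varepsilon)$, for all small $\varepsilon$ and all $M\ge\varepsilon^{-14}$. The upper bound holds for every $M$. It is attained by a first-order method that takes $n$ multiplicative steps on each task and moves its initialization toward the result. The lower bound holds for any number of tasks, because it uses metadistributions whose training data have exactly the same law. For halfspaces over a shared linear map $\mathbb R^d\to\mathbb R^k$, the method needs $O(k\log(1/\varepsilon)/\varepsilon)$ examples per task, improving the previous order $k/\varepsilon^2$.

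**Keywords:** metalearning; agnostic learning; shared representations; sample complexity; multiplicative weights; moment matching

## 1 Introduction

A keyboard, a spam filter or a speech recognizer serves many users, and each user poses a separate classification task. The number of users can be very large, but a typical user supplies few labeled examples. Metalearning pools these small datasets so that a new user can be served cheaply [3]. In the standard model, the tasks share a *representation*, and each task selects its own *head* on top of it.

Additional users cannot make up for datasets that are too small. Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman [1] therefore asked for the least number of examples per task that permits metalearning from finitely many tasks. They answered the question for halfspaces over a $k$-dimensional linear representation in the *realizable* case, where $k+2$ examples suffice at every accuracy. Alon, Hanneke, Moran and Shalit [2] characterized the realizable case for empirical risk minimizers over finite families and left the agnostic case to future work.

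**The gap.** The realizable arguments look for small datasets that a representation cannot fit. Once labels are noisy, even the best representation has such datasets. The agnostic guarantees of [1], both proper and improper, instead use order $v/\varepsilon^2$ examples per task for heads of VC dimension $v$. To our knowledge, no published result shows whether this is necessary. We settle the question for improper metalearning, where the outcome of training may be any adaptation rule.

**Three features of the agnostic problem.** *(i) A short task cannot evaluate a classifier.* With $n\ll\varepsilon^{-2}$ examples, even one error rate cannot be estimated to accuracy $\varepsilon$. *(ii) Averaging over tasks leaves a bias.* The smallest training error among $M$ heads can be optimistic by order $\sqrt{(\log M)/n}$, however many tasks are averaged. *(iii) Evaluation can be avoided.* It is enough to certify that no representation beats what adaptation can already reach. Under a suitable multiplicative update, sampling noise cancels from the expected weight of a head, and an advantage $\Delta$ multiplies that expectation by at least $2^{n\Delta}$. This outweighs the $M$ competing heads once $n\Delta$ is of order $\log M$.

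**Contributions.** We give an algorithm whose excess error is $\log_2(4M)/n$ plus a term that vanishes with the adaptation sample size and does not involve $N$ (Theorem 1). We extend it to heads of finite VC dimension and to linear representations (Corollaries 2 and 3). We then prove that with $n\le c(\ln M)/\varepsilon$ examples per task, every metalearner needs $\log_2(N/M^2)$ adaptation examples, regardless of the number of tasks (Theorem 2). The two theorems locate the threshold up to an absolute constant (Corollary 4).

*Table 1. Examples per training task. In every row, the number of adaptation examples is independent of the size or dimension of the representation class.*

| Work | Labels | Output | Heads | Examples per task |
|---|---|---|---|---|
| [1] | realizable | proper | halfspaces in $\mathbb R^k$ | $k+2$ |
| [1] | agnostic | proper | VC dimension $v$ | $O((v+\log\frac1\varepsilon)/\varepsilon^2)$ |
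| [1] | agnostic | improper | halfspaces in $\mathbb R^k$ | $O(k\log\frac1\varepsilon/\varepsilon^2)$ |
| **This paper** | agnostic | improper | halfspaces in $\mathbb R^k$ | $O(k\log\frac1\varepsilon/\varepsilon)$ |
| **This paper** | agnostic | improper | VC dimension $v$ | $O(v\log\frac1\varepsilon/\varepsilon)$ |
| **This paper** | agnostic | improper | $M\ge\varepsilon^{-14}$ heads | $\Theta((\log M)/\varepsilon)$ |

**Related work.** **Metalearning bounds.** General bounds for learning to learn contain a within-task term of order $n^{-1/2}$ [3, 4, 5], which is the term we improve. A rate of $1/n$ is known for estimating a population of coin biases from $n$ flips per coin [6]. That result concerns one scalar per task, whereas our benchmark minimizes over $M$ arbitrarily dependent heads. **Algorithms.** Our outer step is that of Reptile [7], and on the simplex it has the form of the Soft-Bayes update [8]. The inner step is Prod [9] applied to excess losses, whose conservation of total weight is used in [10, 11]. Our certificate resembles the e-variable of a reverse information projection [12]. We use these tools to control the expected weight of a head across tasks, rather than the regret within one task. **Lower bounds.** Moment matching between priors is classical [13]. We also use a dual polynomial for OR in the style of [14, 15] and the signed form of de Finetti's theorem [16].

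## 2 Problem setup

*Complete proofs appear in Appendix A.*

### 2.1 Tasks and metalearners

A *task* is a distribution $P$ on $\mathcal X\times\{\pm1\}$, and a *metadistribution* $Q$ is a distribution over tasks. Write $\mathrm{err}_P(f)=\Pr_{(x,y)\sim P}[f(x)\ne y]$. A *family* $(\mathcal F_h)_{h\in\mathcal H}$ assigns to each representation $h$ a nonempty class $\mathcal F_h$ of classifiers, called its heads. Define
$$
R_Q(h):=\mathbb E_{P\sim Q}\inf_{f\in\mathcal F_h}\mathrm{err}_P(f),\qquad R_Q^\star:=\inf_{h\in\mathcal H}R_Q(h).
$$

**Definition 1 (Metalearner).** An $(n,t,m,\varepsilon)$-metalearner receives $n$ i.i.d. examples from each of $t$ independent tasks drawn from $Q$. It then receives $m$ i.i.d. examples from a fresh task $P\sim Q$ and outputs a classifier $\hat f$. For every $Q$ it must satisfy $\mathbb E\,\mathrm{err}_P(\hat f)\le R_Q^\star+\varepsilon$.

The metalearner may be randomized. It is *improper* because it need not commit to one representation after training.

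### 2.2 Assumptions

**Assumption 1 (Finite family).** $|\mathcal H|=N$, and $|\mathcal F_h|\le M$ for every $h$.

We assume nothing about $Q$. Section 4.3 treats infinite classes, under the usual measurability conventions.

Under Assumption 1, ignoring the training tasks and minimizing empirical error on the new task succeeds with $m=O(\log(NM)/\varepsilon^2)$. The purpose of training is to remove this dependence on $N$.

**Definition 2 (Per-task threshold).** Let $n^\star(M,\varepsilon)$ be the least $n$ for which there is an $m=m(M,\varepsilon)$ such that every finite family with at most $M$ heads per representation has an $(n,t,m,\varepsilon)$-metalearner for some finite $t$.

**Example 1 (Coordinate family).** Let $\mathcal X=\{\pm1\}^{N\times M}$ and $\mathcal F_h=\{x\mapsto x_{h,j}:j\in[M]\}$. A representation selects a block of coordinates, and a head selects one coordinate in that block.

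**Example 2 (Linear family).** Let $\mathcal X=\mathbb R^d$. For $B\in\mathbb R^{k\times d}$, let $\mathcal F_B$ consist of the classifiers $x\mapsto\mathrm{sign}(\langle w,Bx\rangle+b)$ with $w\in\mathbb R^k$ and $b\in\mathbb R$.

## 3 Objective and algorithm

### 3.1 The reachable error

An *initialization* is a distribution $\pi$ on $\mathcal H$. It induces the distribution $\rho^\pi(h,f):=\pi(h)/|\mathcal F_h|$ on pairs with $f\in\mathcal F_h$. We extend errors and losses linearly to distributions on such pairs. The *reachable error* of $\pi$ on a task $P$ is
$$
b_P(\pi):=\min\{\mathrm{err}_P(\rho):\ \rho\text{ a distribution with }\rho\le2^n\rho^\pi\}.\tag{1}
$$
The exponential weights algorithm [17] attains this error from a number of examples that does not depend on $N$.

**Lemma 1 (Adaptation).** Run exponential weights from $\rho^\pi$, with learning rate $\sqrt{8n/m}$, on $m$ examples from $P$. Draw $\hat f$ from a uniformly chosen one of the $m$ distributions used for prediction. Then
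$$
\mathbb E\,\mathrm{err}_P(\hat f)\le b_P(\pi)+\sqrt{n/(2m)} .
$$

It remains to find an initialization whose average reachable error is close to $R_Q^\star$.

### 3.2 The algorithm

For the $i$th example $(x_i,y_i)$ of a task, put $\ell_i(f):=\mathbf 1[f(x_i)\ne y_i]$.

**Algorithm 1 (Reptile with Prod steps).** Set $\beta:=2^{-n-1}$ and let $\pi_1$ be uniform on $\mathcal H$.

1. For each training task $j=1,\dots,t$:
   - Set $\rho_0:=\rho^{\pi_j}$.
   - For $i=1,\dots,n$, set $\rho_i(h,f):=\rho_{i-1}(h,f)\big(1+\ell_i(\rho_{i-1})-\ell_i(f)\big)$.
   - Set $\pi_{j+1}(h):=(1-\beta)\pi_j(h)+\beta\sum_{f\in\mathcal F_h}\rho_n(h,f)$.
2. Return $\pi_J$, with $J$ uniform on $[t]$.
3. On the new task, adapt from $\pi_J$ as in Lemma 1.

## 4 Convergence analysis

On a given task, define the weight of a head and the score of a representation by
$$
W(f):=\prod_{i=1}^n\big(1+\ell_i(\rho_{i-1})-\ell_i(f)\big),\qquad V(h):=\frac1{|\mathcal F_h|}\sum_{f\in\mathcal F_h}W(f).
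$$
We show that a head which beats the reachable error has a large expected weight, while the outer step keeps every average score bounded.

### 4.1 Growth within a task

**Lemma 2 (Expected weight).** Each $\rho_i$ is a distribution with $\rho_i\le2^n\rho_0$, and $0\le W(f)\le2^n$. For a fixed task $P$, initialization $\pi$ and classifier $f$,
$$
2^{\,n\,(b_P(\pi)-\mathrm{err}_P(f))_+}\le1+\mathbb E\,W(f).
$$

An ordinary regret analysis would take the logarithm of $W(f)$, which introduces a variance term and leads to the rate $n^{-1/2}$. Lemma 2 takes the expectation first, so no variance term appears.

### 4.2 Scores across tasks and main theorem

Let $V_j(h)$ denote the score on training task $j$.

**Lemma 3 (Pathwise score bound).** If $t\ge2^{n+3}\ln N$, then $\frac1t\sum_{j=1}^tV_j(h)\le3$ for every $h$ and every realization of the data.

**Theorem 1 (Upper bound).** Let Assumption 1 hold and let $t\ge2^{n+3}\ln N$. For every $Q$, Algorithm 1 satisfies
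$$
\mathbb E\,\mathrm{err}_P(\hat f)\le R_Q^\star+\frac{\log_2(4M)}{n}+\sqrt{\frac n{2m}} .
$$

*Proof sketch.* By Lemma 3, the best head of any fixed representation has expected weight at most $3M$. Lemma 2 and Jensen's inequality bound its expected advantage over the reachable error by $\log_2(4M)/n$. Lemma 1 supplies the last term. ∎

**Corollary 1 (Rates).** Under Assumption 1 there is an $(n,t,m,\varepsilon)$-metalearner with $n=\lceil2\log_2(4M)/\varepsilon\rceil$, $m=\lceil2n/\varepsilon^2\rceil$ and any positive integer $t\ge2^{n+3}\ln N$.

### 4.3 Infinite classes

**Corollary 2 (VC heads).** Let $\varepsilon\le1/2$ and $|\mathcal H|=N$, and let every $\mathcal F_h$ have VC dimension at most $v$, where $v\ge1$. There is an $(n,t,m,\varepsilon)$-metalearner with
$$
n=O\big(v\log(1/\varepsilon)/\varepsilon\big),\qquad m=O(n/\varepsilon^2),\qquad t=2^{O(n)}\log(2N).
$$

**Corollary 3 (Linear representations).** For $\varepsilon\le1/2$, the linear family has an $(n,t,m,\varepsilon)$-metalearner with
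$$
n=O\big(k\log(1/\varepsilon)/\varepsilon\big),\qquad m=O(n/\varepsilon^2),\qquad t=d\,2^{O(n)} .
$$
The classifier deployed on the new task is a halfspace.

## 5 The matching lower bound

No algorithm can improve the per-task sample size of Corollary 1 by more than a constant factor when $M$ is polynomially large in $1/\varepsilon$.

**Theorem 2 (Lower bound).** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $M\ge\varepsilon^{-14}$ and $n\le c(\ln M)/\varepsilon$. For all $N$ and $t$, every $(n,t,m,\varepsilon)$-metalearner for the coordinate family has $m\ge\log_2(N/M^2)$.

**Corollary 4 (The threshold).** For $\varepsilon\le\varepsilon_0$ and $M\ge\varepsilon^{-14}$,
$$
n^\star(M,\varepsilon)=\Theta\big((\log M)/\varepsilon\big).
$$
Taking $M=2^v$ shows that the value of $n$ in Corollary 2 is optimal up to $O(\log(1/\varepsilon))$ when $v\ge14\log_2(1/\varepsilon)$.

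The proof plants one weakly predictive coordinate in a special block. Unlimited tasks would expose this block, so we cancel its trace using rare tasks in which every block contains predictive coordinates. The cancellation works only if the rare tasks cannot be recognized from $n$ examples, even when $N$ is arbitrarily large. We hide them by making the law of the uninformative coordinates itself random.

### 5.1 Three tools

For $0<\zeta\le1/2$ and an integer $D\ge1$, put $\nu:=\mathcal N(0,I_D)$ and $\nu_u:=\mathcal N(u,I_D/(1+2\zeta))$.

**Lemma 4 (A random field that absorbs shifts).** There are a map $\varphi:\mathbb R^D\to\ell_2$ with $\|\varphi(w)\|\le1$ and a number $A$ with $4\le A=O(\sqrt D)$ such that:

(i) if $g$ has i.i.d. standard Gaussian entries, then $G_g(w):=\langle g,\varphi(w)\rangle$ satisfies $\Pr[\|G_g\|_\infty>A-2]\le e^{-D}$;

(ii) for each $u\in\mathbb R^D$ there is $s_u\in\ell_2$ with $\frac{d\nu_u}{d\nu}=\langle s_u,\varphi(\cdot)\rangle$ and $\|s_u\|\le\exp(\zeta D+2\|u\|^2/\zeta)$.

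**Lemma 5 (Cancelling weights).** Let $\varepsilon\le1/2$, $\kappa:=\lceil7/\varepsilon\rceil$ and $\mathcal A:=\{0,1\}\cup\{\kappa i^2:i\in[D]\}$. There are reals $(\omega_a)_{a\in\mathcal A}$ with
$$
\omega_0=1,\qquad-\tfrac32\le\omega_1<0,\qquad\sum_{a>1}|\omega_a|\le\varepsilon,\qquad\sum_a\omega_aa^l=0\quad(0\le l\le D).
$$

For a finite measure $\Pi$ on tasks, let $|\Pi|$ be its mass and let $\mathcal L(\Pi):=\int P^{\otimes n}\,\Pi(dP)$ be its $n$-sample law.

**Lemma 6 (Exact repair).** Let $\mathcal X$ be finite. Let $\bar\Pi,\tilde Q_1,\dots,\tilde Q_N$ be finite nonnegative measures on tasks. Suppose that a single measure $\mu$ satisfies $-\mu\le\mathcal L(\tilde Q_h)-\mathcal L(\bar\Pi)\le\mu$ for all $h$. Then there are measures $\hat Q_h\ge\tilde Q_h$ with a common $n$-sample law and with mass at most $|\bar\Pi|+(2e)^n|\mu|$.

### 5.2 The hard tasks

A metalearner can discard examples, so it suffices to treat the largest allowed $n$. Set
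$$
\zeta:=144\varepsilon,\qquad n:=\Big\lfloor\frac{\ln M}{656\,\zeta}\Big\rfloor,\qquad D:=320n.\tag{2}
$$
For small enough $\varepsilon_0$ we have $\zeta\le1/2$, $n\ge1/\varepsilon$ and $M\le2^n$.

Each example is generated from independent variables: a latent vector $\xi\sim\mathcal N(0,I_D/D)$, a uniform label $y$, and one uniform decoy label $\tilde y_h$ per block. Each coordinate in block $h$ is computed by a *feature*, which consists of a vector $w\in\mathbb R^D$ and one of three types:
$$
\text{blank: }\mathrm{sign}\langle w,\xi\rangle,\qquad\text{true: }\mathrm{sign}(\langle w,\xi\rangle+\zeta y),\qquad\text{decoy: }\mathrm{sign}(\langle w,\xi\rangle+\zeta\tilde y_h).
$$
An $N\times M$ array of features specifies a task. A *fresh* true or decoy feature has an independent vector $w\sim\nu_0$.

For $0\le\theta\le M^{-1/2}$, define a measure $\Pi_\theta$ on tasks as follows.

1. Draw $g$, and discard the outcome if $\|G_g\|_\infty>A$. The remaining mass is at least $3/4$ and does not depend on $\theta$.
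2. Let $\Lambda$ be the probability law on features obtained by normalizing the sum of two measures: $(2A+G_g(w))\,\nu(dw)$ on blank features and $\theta\,\nu_0(dw)$ on true features.
3. Fill the array with independent draws from $\Lambda$.
4. Independently declare each block *clean* or *cluttered* with equal probability. In each cluttered block, choose $j$ uniformly from $\{0,\dots,M\}$ and overwrite a uniform $j$-subset of positions with fresh decoy features.

Define $\Pi_\theta^h$ in the same way, with one more step: if block $h$ is clean, overwrite one uniform position in it with a fresh true feature.

Under $\Pi_0$, labels are independent of inputs. Under $\Pi_0^h$, only block $h$ can contain a true feature.

**Proposition 1 (Identical training data).** There are metadistributions $Q_1,\dots,Q_N$ with the same $n$-sample law such that $Q_h\ge(1-4\varepsilon)\,\Pi_0^h/|\Pi_0|$ for every $h$.

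*Proof sketch.* On $n$ examples, a true feature behaves like a blank feature with a shifted vector $w$. By Lemma 4, changing $\theta$ therefore amounts to a small shift of $g$, and the weights of Lemma 5 cancel the resulting laws almost exactly. A signed combination of the $\Pi_\theta^h$ can be made nonnegative at little cost because, for the positive values of $\theta$ used, a block already has many true features. Cluttered blocks let us bound all remaining errors by one measure that does not depend on $h$. Lemma 6 then removes them. ∎

Theorem 2 follows because training reveals nothing about $h$, and fewer than $\log_2(N/M^2)$ examples of the new task cannot make up for this.

## 6 Sample-size regimes

For $\varepsilon\le\varepsilon_0$ and $M\ge\varepsilon^{-14}$, there are three regimes.

**(R1) $n\le c(\ln M)/\varepsilon$.** In the worst case, adaptation needs a number of examples that grows like $\log N$, as it does without training.

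**(R2) $2\log_2(4M)/\varepsilon\le n\ll(\log M)/\varepsilon^2$.** Training removes the dependence on $N$. It does so although a training task may have too few examples to learn an $\varepsilon$-optimal head, even given the best representation.

**(R3) $n\gtrsim(\log M)/\varepsilon^2$.** Each task can evaluate a representation. Proper empirical risk minimization succeeds with polynomially many tasks [1], and $m=O((\log M)/\varepsilon^2)$ suffices.

## 7 Conclusion

For $M$ at least polynomial in $1/\varepsilon$, improper agnostic metalearning requires $\Theta((\log M)/\varepsilon)$ examples per task. This is smaller by a factor of order $1/\varepsilon$ than the cost of solving one task with a known representation.

The result has three limits. First, Algorithm 1 uses $2^{O(n)}\log N$ tasks and $O((\log M)/\varepsilon^3)$ adaptation examples, both more than in regime (R3), and we do not show that either is optimal. Second, the lower bound is a worst case over families with $M\ge\varepsilon^{-14}$. It does not determine the threshold for smaller $M$ or for halfspaces specifically. Third, the upper bound does not apply to proper metalearners, which must return a single representation.

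## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[2] Y. Alon, S. Hanneke, S. Moran, U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

[3] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[4] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[5] P. Alquier, T. T. Mai, M. Pontil. Regret bounds for lifelong learning. AISTATS, 2017.

[6] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

[7] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[8] L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.

[9] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

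[10] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[11] W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

[12] P. Grünwald, R. de Heide, W. Koolen. Safe testing. JRSS B, 2024.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. PTRF, 1999.

[14] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[15] M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Information and Computation, 2015.

[16] G. J. Kerns, G. J. Székely. De Finetti's theorem for abstract finite exchangeable sequences. Journal of Theoretical Probability, 2006.

[17] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

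[19] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## Appendix A. Proofs

### A.1 Proof of Lemma 1 (adaptation)

For losses in $[0,1]$, the iterates $p_1=\rho^\pi,p_2,\dots$ of exponential weights with rate $\eta$ satisfy the standard bound
$$
\sum_{i=1}^m\ell_i(p_i)\le\sum_{i=1}^m\ell_i(\rho)+\frac{\mathrm{KL}(\rho\|\rho^\pi)}\eta+\frac{\eta m}8
$$
for every distribution $\rho$. Let $\rho$ attain (1). It does not depend on the adaptation examples, and $\mathrm{KL}(\rho\|\rho^\pi)\le n$. Each $p_i$ is independent of example $i$. Take expectations, divide by $m$ and substitute $\eta=\sqrt{8n/m}$. ∎

### A.2 Proof of Lemma 2 (expected weight)

The factor $1+\ell_i(\rho_{i-1})-\ell_i(f)$ lies in $[0,2]$ and has mean one under $\rho_{i-1}$. This proves the first two assertions. In particular, every $\rho_{i-1}$ is feasible in (1), so $\mathrm{err}_P(\rho_{i-1})\ge b_P(\pi)$ on every sample path.

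Put $\Delta:=b_P(\pi)-\mathrm{err}_P(f)$. If $\Delta\le0$, the claimed inequality is immediate. Otherwise, given the first $i-1$ examples, the $i$th factor has expectation
$$
1+\mathrm{err}_P(\rho_{i-1})-\mathrm{err}_P(f)\ge1+\Delta .
$$
All factors are nonnegative, so the tower rule gives $\mathbb E\,W(f)\ge(1+\Delta)^n$. Finally, $1+\Delta\ge2^\Delta$ for $\Delta\in[0,1]$. ∎

### A.3 Proof of Lemma 3 (pathwise score bound)

The outer step is $\pi_{j+1}(h)=\pi_j(h)(1+u_j)$, where $u_j:=\beta(V_j(h)-1)\ge-1/4$. Since $0\le V_j(h)\le2^n$,
$$
u_j^2\le\beta^2\big(2^nV_j(h)+1\big)=\tfrac\beta2V_j(h)+\beta^2 .
$$
Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, and $\pi_{t+1}(h)/\pi_1(h)\le N$, we obtain
$$
\beta\sum_{j=1}^t\Big(\tfrac12V_j(h)-1-\beta\Big)\le\ln N .
$$
The average score is therefore at most $2+2\beta+2\ln N/(\beta t)\le3$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Fix $h$. Let $P_j$ be training task $j$, let $f_j$ minimize $\mathrm{err}_{P_j}$ over $\mathcal F_h$, and put
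$$
\Delta_j:=\big(b_{P_j}(\pi_j)-\mathrm{err}_{P_j}(f_j)\big)_+ .
$$
The weights are nonnegative, so $W(f_j)\le M\,V_j(h)$ on task $j$. Apply Lemma 2 conditionally on $(\pi_j,P_j)$, and then Lemma 3:
$$
\mathbb E\,2^{n\Delta_J}\le1+M\,\mathbb E\,V_J(h)\le4M .
$$
Jensen's inequality gives $\mathbb E\,\Delta_J\le\log_2(4M)/n$.

The initialization $\pi_j$ depends only on earlier tasks. Hence $(\pi_J,P_J)$ has the same law as $(\pi_J,P)$ for a fresh task $P$, and
$$
\mathbb E\,b_P(\pi_J)\le R_Q(h)+\log_2(4M)/n .
$$
Apply Lemma 1 and minimize over $h$. The parameters of Corollary 1 make each of the two excess terms at most $\varepsilon/2$. ∎

### A.5 Proof of Corollaries 2 and 3 (infinite classes)

We use the $\varepsilon$-net theorem [18] with its tail bound integrated:

**(N)** Suppose a class of events picks out at most $S$ distinct subsets of any $2s$ points. Draw $s$ i.i.d. points. Then the supremum of the probabilities of events in the class that contain none of these points has expectation $O(\log(2S)/s)$.

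*Step 1: VC heads.* On every task, including the new one, set aside $n\ge v$ additional inputs $U$. Replace $\mathcal F_h$ by a subclass $\mathcal F_h(U)$ containing one head for each labeling of $U$, chosen by a fixed rule. Sauer's lemma gives $|\mathcal F_h(U)|\le(en/v)^v$.

Lemmas 1 and 2 hold conditionally on $U$, and Lemma 3 holds pathwise. The proof of Theorem 1 therefore applies with $M=(en/v)^v$ and with benchmark $\mathbb E\min_{f\in\mathcal F_h(U)}\mathrm{err}_P(f)$.

Fix $P$ and $f\in\mathcal F_h$, and apply (N) to the events $\{f'\ne f\}$, $f'\in\mathcal F_h$. The representative of $f$ disagrees with $f$ with expected probability $O(v\log(en/v)/n)$. The total excess error is thus
$$
O\big(v\log(en/v)/n\big)+\sqrt{n/(2m)} .
$$
The procedure uses $2n$ examples per training task and $m+n$ on the new task. This proves Corollary 2.

*Step 2: counting linear representations.* Put $r:=k+2$. The *trace* of $B$ on $x_1,\dots,x_r$ is the set of labelings realized by $\mathcal F_B$. A labeling $y$ is unrealizable exactly when the vectors $y_i(Bx_i,1)$ have a nontrivial nonnegative linear dependence. Taking a minimal dependence and applying Cramer's rule shows that the trace is determined by the signs of the minors of the matrix with columns $(Bx_i,1)$. There are at most $4^r$ minors, each of degree at most $k$ in the $dk$ entries of $B$.

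Warren's bound, in the form given in [19], says that $s$ polynomials of degree at most $k$ in $p\le s$ variables have at most $(8eks/p)^p$ sign patterns. Hence, for any positive integer $K$, there are at most $(16e\,4^rK)^{dk}$ trace sequences on $2dK$ tuples.

Take one $r$-tuple from each of $dK$ preliminary tasks, and keep one matrix for each trace sequence. Fix $B$ and let $B'$ be its representative. Let $\delta$ be the probability that their traces differ on an $r$-tuple from a fresh task. By (N),
$$
\mathbb E\,\delta=O\big(k(k+\log K)/K\big).
$$

*Step 3: from traces to errors.* As in [1], we use Kirchberger's theorem: a labeled finite set in $\mathbb R^k$ is separable by a halfspace if and only if all its subsets of at most $k+2$ points are. Consequently $B$ and $B'$ realize the same labelings on $q\ge r$ examples from a fresh task, except with probability at most $\binom qr\delta$. In that case they have the same minimum training error.

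Choose $q=O(k/\varepsilon^2)$ so that, by VC uniform convergence, the expected minimum training error of each fixed representation is within $\varepsilon/8$ of its value of $R_Q$. Then
$$
\mathbb E\,R_Q(B')\le R_Q(B)+\varepsilon/4+\binom qr\mathbb E\,\delta .
$$
Since $\binom qr\le(eq/r)^r=\varepsilon^{-O(k)}$, some $K=\varepsilon^{-O(k)}$ makes the last term at most $\varepsilon/4$. The retained family has $\log N=O(dk^2\log(1/\varepsilon))$. Apply Corollary 2 to it with accuracy $\varepsilon/2$, using fresh tasks. This proves Corollary 3. ∎

### A.6 Proof of Lemma 4 (random field)

Define
$$
\varphi(w):=e^{-\zeta\|w\|^2}\Big(\zeta^{l/2}w^{\otimes l}/\sqrt{l!}\Big)_{l\ge0},
$$
so that $\|\varphi(w)\|^2=e^{-\zeta\|w\|^2}\le1$.

*Step 1: statement (i).* Write $g=(g_l)_{l\ge0}$ and $Y_l:=\sup_{\|w\|=1}|\langle g_l,w^{\otimes l}\rangle|$. For unit vectors, $\|w^{\otimes l}-w'^{\otimes l}\|^2\le l\|w-w'\|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E\,Y_l\le1+2\sqrt{lD}$.

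For $x\ge0$, the inequality $(2x)^l/l!\le e^{2x}$ gives $e^{-x}x^{l/2}/\sqrt{l!}\le2^{-l/2}$. Thus the series for $G_g$ converges uniformly almost surely, and
$$
\mathbb E\|G_g\|_\infty\le\sum_l2^{-l/2}\,\mathbb E\,Y_l=O(\sqrt D).
$$
Each $G_g(w)$ has variance at most one. By Gaussian concentration, (i) holds with $A:=\mathbb E\|G_g\|_\infty+\sqrt{2D}+4$.

*Step 2: statement (ii).* With $u':=(1+2\zeta)u$,
$$
\frac{d\nu_u}{d\nu}(w)=(1+2\zeta)^{D/2}e^{-(1+2\zeta)\|u\|^2/2}\cdot e^{-\zeta\|w\|^2+\langle u',w\rangle}.
$$
The last factor is the inner product of $\varphi(w)$ with $\big(u'^{\otimes l}/(\zeta^{l/2}\sqrt{l!})\big)_{l\ge0}$. This vector has norm $e^{\|u'\|^2/(2\zeta)}\le e^{2\|u\|^2/\zeta}$. The prefactor is at most $e^{\zeta D}$. ∎

### A.7 Proof of Lemma 5 (cancelling weights)

Take $\omega_a$ proportional to $\prod_{a'\in\mathcal A\setminus\{a\}}(a'-a)^{-1}$, scaled so that $\omega_0=1$. These are divided-difference weights on $D+2$ nodes, so they annihilate polynomials of degree at most $D$. For $a=\kappa i^2$,
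$$
|\omega_a|=\frac1{\kappa i^2-1}\prod_{j\in[D]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac1{\kappa i^2-1}\cdot\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le\frac4{\kappa i^2}.
$$
These terms sum to at most $7/\kappa\le\varepsilon$. Since $\sum_a\omega_a=0$, we also have $|\omega_1+1|\le\varepsilon$. ∎

### A.8 Proof of Lemma 6 (exact repair)

For a sample $z=(z_1,\dots,z_n)$ and a nonempty $I\subseteq[n]$, let $P_{z,I}$ be the empirical distribution of $(z_i)_{i\in I}$. Inclusion–exclusion gives the polarization identity
$$
\sum_{I\ne\emptyset}(-1)^{n-|I|}\frac{|I|^n}{n!}P_{z,I}^{\otimes n}=\frac1{n!}\sum_{\sigma\in S_n}\delta_{(z_{\sigma(1)},\dots,z_{\sigma(n)})}.
$$
The signed measure $E_h:=\mathcal L(\tilde Q_h)-\mathcal L(\bar\Pi)$ is exchangeable. Define measures on tasks by
$$
T_h:=\sum_{z,I}E_h(z)(-1)^{n-|I|}\frac{|I|^n}{n!}\delta_{P_{z,I}},\qquad T:=\sum_{z,I}\mu(z)\frac{|I|^n}{n!}\delta_{P_{z,I}}.
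$$
Then $\mathcal L(T_h)=E_h$, $T_h\le T$ and $|T|\le2^n(n^n/n!)|\mu|\le(2e)^n|\mu|$. The measures $\hat Q_h:=\tilde Q_h+T-T_h$ all have $n$-sample law $\mathcal L(\bar\Pi+T)$, and hence mass $|\bar\Pi|+|T|$. ∎

### A.9 Proof of Proposition 1 (identical training data)

Throughout, the description of a task includes $g$, the block types and the features.

*Step 1: domination by cluttered blocks.* This step holds for any number $s$ of examples. Condition on $g$, on the $s\times D$ matrix $\Xi$ of latent vectors, and on the label vector $y$. The observed blocks are then independent.

Let $\mathsf B_j$ be the law of an observed block whose features are drawn from $\Lambda$ and then overwritten, at $j$ uniform positions, with fresh true features. Let $\mathsf C$ be the law of an observed cluttered block. An ordinary block has law $\mathsf B:=\frac12(\mathsf B_0+\mathsf C)$, while block $h$ under $\Pi_\theta^h$ has law $\mathsf B^+:=\frac12(\mathsf B_1+\mathsf C)$.

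A cluttered block has exactly $j$ decoys with probability $1/(M+1)$, and its decoy labels equal $y$ with probability $2^{-s}$. On this event its law is $\mathsf B_j$. With $\Gamma_s:=2^{s+1}(M+1)$, it follows that
$$
\mathsf B_j\le\Gamma_s\mathsf B\quad(0\le j\le M),\qquad\mathsf B^+\le\Gamma_s\mathsf B.\tag{3}
$$
From now on take $s=n$ and $\Gamma:=\Gamma_n\le4^{n+1}$.

*Step 2: absorbing $\theta$ into the field.* The Gaussian singular value bound [20] states that $\Pr[\sigma_{\min}(\Xi)<1-\sqrt{n/D}-r]\le e^{-Dr^2/2}$. Taking $r=1/4$ shows that $\sigma_{\min}(\Xi)\ge1/2$ except with probability $e^{-10n}$. On this event put
$$
u:=\zeta\,\Xi^\top(\Xi\Xi^\top)^{-1}y .
$$
Then $\Xi u=\zeta y$ and $\|u\|\le2\zeta\sqrt n$. Lemma 4(ii) and (2) give $\|s_u\|\le e^{328\zeta n}\le\sqrt M$, so $\theta\|s_u\|\le1$.

On these $n$ examples, a true feature with vector $w$ takes the same values as a blank feature with vector $w+u$. The values of a feature drawn from $\Lambda$ are therefore distributed as those of a blank feature whose vector is drawn from the normalization of
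$$
(2A+G_g)\,\nu+\theta\nu_u=(2A+G_{g'})\,\nu,\qquad g':=g+\theta s_u .
$$
Call $(g',\Xi,y)$ *good* if $\sigma_{\min}(\Xi)\ge1/2$ and $\|G_{g'}\|_\infty\le A-1$. Since $\|G_{g'}-G_g\|_\infty\le1$, a good outcome is never discarded. By Lemma 4(i), the outcomes that are not good have mass at most $2e^{-10n}$.

Given a good triple, the sample laws under $\Pi_\theta$ and $\Pi_\theta^h$ do not depend on $\theta$. Call them $\mathsf K$ and $\mathsf K^h$. Given $(\Xi,y)$, the Cameron–Martin formula says that the law of $g'$ has density
$$
L_\theta:=\exp\big(\theta\langle s_u,g'\rangle-\theta^2\|s_u\|^2/2\big)
$$
relative to a standard Gaussian sequence. Let $\mathbb E_0$ denote expectation when $g'$ is standard Gaussian and independent of $(\Xi,y)$. We obtain
$$
\mathcal L(\Pi_\theta)=\mathbb E_0[\mathbf 1_{\rm good}L_\theta\,\mathsf K]+\mathsf R_\theta,\qquad\mathcal L(\Pi_\theta^h)=\mathbb E_0[\mathbf 1_{\rm good}L_\theta\,\mathsf K^h]+\mathsf R_\theta^h,\tag{4}
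$$
where the remainders are nonnegative and $|\mathsf R_\theta|\le2e^{-10n}$. By (3), $\mathsf K^h\le\Gamma\mathsf K$ and $\mathsf R_\theta^h\le\Gamma\mathsf R_\theta$.

*Step 3: cancellation.* Take the weights of Lemma 5, which satisfy $\sum_a|\omega_a|\le3$. For $a\in\mathcal A$, put
$$
\theta_a:=\frac a{\kappa D^2\sqrt M}\le M^{-1/2}.
$$
Given $(\Xi,y)$ with $\sigma_{\min}(\Xi)\ge1/2$, we have $\mathbb E_0[L_\theta L_{\theta'}]=e^{\theta\theta'\|s_u\|^2}$. Expanding the exponential yields
$$
\mathbb E_0\Big(\sum_a\omega_aL_{\theta_a}\Big)^2=\sum_{l>D}\frac{\|s_u\|^{2l}}{l!}\Big(\sum_a\omega_a\theta_a^l\Big)^2\le\frac9{D!}.
$$
Define
$$
\mu_1:=\mathbb E_0\Big[\mathbf 1_{\rm good}\Big|\sum_a\omega_aL_{\theta_a}\Big|\,\mathsf K\Big]+\sum_a|\omega_a|\,\mathsf R_{\theta_a}.
$$
This measure does not depend on $h$, and $|\mu_1|\le3/\sqrt{D!}+6e^{-10n}\le9e^{-10n}$. By (4),
$$
-2\Gamma\mu_1\le\sum_a\omega_a\,\mathcal L\big(\Pi_{\theta_a}^h-\Pi_{\theta_a}\big)\le2\Gamma\mu_1.\tag{5}
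$$

*Step 4: positivity.* Put $\eta_1:=\varepsilon$ and $\eta_a:=|\omega_a|$ for $a>1$. For $a\ge1$, consider the signed measure
$$
X_a^h:=\eta_a\Pi_{\theta_a}+\omega_a\big(\Pi_{\theta_a}^h-\Pi_{\theta_a}\big).
$$
Given $g$, let $p$ be the probability that a draw from $\Lambda$ is true. The normalizing constant of $\Lambda$ lies in $[A,4A]$, so
$$
p_0:=\theta_1/(4A)\le p\le1/4 .
$$
Let $K$ be the number of true features in block $h$. The density $d\Pi_{\theta_a}^h/d\Pi_{\theta_a}$ equals $K/(Mp)$ if that block is clean, and equals one otherwise.

If $\omega_a>0$, then $X_a^h\ge0$. If $\omega_a<0$, then $\eta_a/|\omega_a|\ge\varepsilon/2$. In this case $X_a^h$ can be negative only where block $h$ is clean and $K>Mp'$, with $p':=(1+\varepsilon/2)p$. There its negative part has density at most $|\omega_a|/p_0$ relative to $\Pi_{\theta_a}$.

Compare a clean block with one whose features are independently true with probability $p'$ instead of $p$. On $\{K>Mp'\}$, the likelihood ratio of the latter to the former is at least
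$$
e^{M\,\mathrm{KL}(p'\|p)}\ge e^{Mp_0\varepsilon^2/12}.
$$
The latter block can be generated by overwriting each position of a clean block with a fresh true feature, independently with probability $(p'-p)/(1-p)$. Its observed law is therefore a mixture of the $\mathsf B_j$. By (3),
$$
\mathcal L\big((X_a^h)_-\big)\le\frac{|\omega_a|}{p_0}e^{-Mp_0\varepsilon^2/12}\,\Gamma\,\mathcal L(\Pi_{\theta_a})\le|\omega_a|\,e^{-10n}\,\Gamma\,\mathcal L(\Pi_{\theta_a}).\tag{6}
$$
To justify the last inequality, note that $Mp_0\varepsilon^2=\Omega(\sqrt M\,\varepsilon^3n^{-5/2})$ and $\ln(1/p_0)=O(n)$. It therefore suffices that $\varepsilon^{-3}n^{7/2}/\sqrt M$ be below an absolute constant. Since $n\le(\ln M)/\varepsilon$ and $M\ge\varepsilon^{-14}$, this ratio is at most $M^{-1/28}(\ln M)^{7/2}$, which is small when $\varepsilon_0$ is small.

*Step 5: repair.* Define the nonnegative measures
$$
\tilde Q_h:=\Pi_0^h+\sum_{a\ge1}(X_a^h)_+,\qquad\bar\Pi:=\Pi_0+\sum_{a\ge1}\eta_a\Pi_{\theta_a}.
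$$
Because $\omega_0=1$,
$$
\tilde Q_h-\bar\Pi=\sum_a\omega_a\big(\Pi_{\theta_a}^h-\Pi_{\theta_a}\big)+\sum_{a\ge1}(X_a^h)_- .
$$
By (5) and (6), Lemma 6 applies with
$$
\mu:=2\Gamma\mu_1+\Gamma e^{-10n}\sum_{a\ge1}|\omega_a|\,\mathcal L(\Pi_{\theta_a}).
$$
Here $|\mu|\le21\Gamma e^{-10n}$, so
$$
(2e)^n|\mu|\le84\,(8e)^ne^{-10n}\le e^{-n}\le\varepsilon .
$$
Also $|\bar\Pi|\le|\Pi_0|+2\varepsilon$. We obtain measures $\hat Q_h\ge\Pi_0^h$ with a common $n$-sample law and a common mass of at most $|\Pi_0|+3\varepsilon$. Normalizing them and using $|\Pi_0|\ge3/4$ proves the proposition. ∎

### A.10 Proof of Theorem 2 and Corollary 4

Suppose $m<\log_2(N/M^2)$. Choose $h$ uniformly from $[N]$ and run the metalearner on $Q_h$.

*Step 1: the benchmark.* A fresh true feature has expected error $\frac12-\frac12\Pr[|\langle w,\xi\rangle|\le\zeta]$. By Markov's inequality, $\|\xi\|\le2$ with probability at least $3/4$. Given such a $\xi$, the variable $\langle w,\xi\rangle$ is a centered Gaussian of variance at most $4$, so it lies in $[-\zeta,\zeta]$ with probability at least $\zeta/3$. The expected error is therefore at most $\frac12-\zeta/8$.

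Under $\Pi_0^h/|\Pi_0|$, block $h$ contains a fresh true feature with probability $1/2$. Otherwise all its coordinates have error $1/2$. By Proposition 1,
$$
R_{Q_h}^\star\le\tfrac12-\zeta/16+4\varepsilon=\tfrac12-5\varepsilon .
$$

*Step 2: the metalearner.* By Proposition 1, the training data are independent of $h$, for every $t$. Consider the $m$ adaptation examples together with one test example. Under $\Pi_0/|\Pi_0|$, the test label is a fair coin independent of everything the metalearner sees.

Condition on $(g,\Xi,y)$ for these $m+1$ examples. The sample law under $\frac1N\sum_h\Pi_0^h$ has density $\frac1N\sum_hr_h$ relative to the law under $\Pi_0$, where $r_h$ is $d\mathsf B^+/d\mathsf B$ evaluated on block $h$. Under $\Pi_0$ the $r_h$ are independent and have mean one, and by (3) they lie in $[0,\Gamma_{m+1}]$. The total variation distance between the two laws is thus at most
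$$
\tfrac12\sqrt{\Gamma_{m+1}/N}\le\tfrac12\sqrt{8/M}\le\varepsilon .
$$
Averaged over $h$, the metalearner's error is at least $(1-4\varepsilon)(\frac12-\varepsilon)\ge\frac12-3\varepsilon$. For some $h$, its excess error is therefore at least $2\varepsilon$, contradicting Definition 1. This proves Theorem 2 with $c=1/(656\cdot144)$.

*Step 3: the threshold.* For $n\le c(\ln M)/\varepsilon$, letting $N\to\infty$ rules out every finite $m(M,\varepsilon)$. Together with Corollary 1, this gives
$$
\frac{c\ln M}{\varepsilon}<n^\star(M,\varepsilon)\le\Big\lceil\frac{2\log_2(4M)}{\varepsilon}\Big\rceil .
$$
A class with $2^v$ heads has VC dimension at most $v$, which gives the last assertion of Corollary 4. ∎
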